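# A Short Proof and a Correction of the Localization Bound for Sparse Counting Rate Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Estimating the activity of a radioactive source from a piled-up signal requires locating the photon arrivals. Trigano, Sepulcre and Ritov stated conditions under which a thresholded non-negative LASSO finds every arrival, and nothing else, to within $m$ samples. We give a short proof of a corrected statement in their model (Gaussian noise, bounded energies, $p$ non-negative shapes, end effects disregarded). The proof handles all spurious blocks at once: their sum has norm at most that of the perturbation. A correction is unavoidable, since we show that the printed statement fails for $p=2$. Under the original hypotheses, and with a better probability, both conclusions hold if the threshold is applied to the norm of each fitted pulse. If it is applied to the sum of the coefficients, as originally, every arrival is found and at most $p-1$ blocks in the whole record are spurious. None is spurious once the lower bound on the threshold is raised by an explicit factor. Corrected error bounds for the intensity follow.

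**Index Terms**—Non-negative LASSO, support localization, Poisson process, pileup, kernel estimation.

## I. INTRODUCTION

Poisson processes are often observed only through the pulses that their points trigger in an instrument. In gamma spectrometry the points are photon arrivals, and their intensity is the activity of the source. At high rates the pulses overlap, and they have to be separated before they can be counted.

Sepulcre, Trigano and Ritov [2] did this for a constant intensity, by non-negative LASSO regression on translated pulse shapes. The same authors treated a varying intensity in [1]. Related guarantees exist in other settings. Recovery up to a band of correlated columns is studied in [3], and spike localization in super-resolution in [4], [5], where the spurious spikes are also bounded collectively. The regularizing effect of a sign constraint on a positively correlated design is the subject of [6], [7].

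The main result of [1] is its Proposition 3. It asserts that, for suitable parameters and with high probability, each arrival lies within $m$ samples of a selected block, and each selected block lies within $m$ samples of an arrival. The proof, which is the only one we know, examines the blocks one at a time. It controls the noise by a Gaussian concentration theorem, a lemma on windowed correlations and a union bound over windows.

The present paper replaces this local analysis of the noise by one inequality. If $f$ is the part of the fitted signal that starts far from every arrival, and $w$ is the perturbation, then under the penalty condition of [1],
$$\|f\|^2\le\langle f,w\rangle .$$
Only the norm of $w$ matters, and Markov's inequality bounds it. From [1] we keep the use of the optimality conditions, the splitting of correlations into near and far terms, and the comparison of Poisson probabilities.

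We do not prove the printed statement word for word, because its second assertion is false in general. The first assertion is proved as printed, and so is the whole statement when there is a single shape. For any number of shapes, both assertions are proved with all the parameter ranges of [1] unchanged, provided a block is measured by the norm of its fitted pulse. We also bound the number of errors made by the original selection rule.

Section II fixes the model, and Section III gives the localization and error bounds. Section IV presents the counterexample and compares the two proofs. Lemma 1 and Propositions 1 and 2, with Appendices A and B, form the complete proof of the main result.

## II. OVERVIEW OF THE ALGORITHM

### A. Model Description

The model is that of [1]. With $t_i=i\Delta t$ and $T=N\Delta t$, the data are
$$y_i=\sum_{n=1}^{M}E_n\Phi_n(t_i-T_n)+\varepsilon_i,\qquad 0\le i\le N-1. \tag{1}$$
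The $T_n$ form a Poisson process on $[0,T]$ with bounded intensity $\lambda$. The energies satisfy $0<e_{\min}\le E_n\le e_{\max}$, and the pulse shapes $\Phi_n$ are unknown. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the pulses.

On $\mathbb R^N$ we use the normalized product $\langle u,v\rangle=u^Tv/N$ and its norm $\|\cdot\|$. The dictionary is built from the $p$ shapes
$$\Gamma_s(t)=c_s\,t^{\theta_1^{(s)}}e^{-\theta_2^{(s)}t}\,\mathbf 1(0<t\le\tau\Delta t),$$
where $c_s$ gives the sampled shape unit norm. The block $A_k$ is the $N\times p$ matrix $[\Gamma_s(t_i-t_k)]$, and $A$ is the concatenation of the blocks. A regressor $\beta$ splits accordingly into vectors $\beta_k\in\mathbb R^p$.

Let $n_k$ count the arrivals whose nearest sampling time is $t_k$, and let $P_0=\{k:n_k\ge1\}$. The $n_k$ are independent Poisson variables with means $\Lambda_k\le\|\lambda\|_\infty\Delta t$. Consider the non-negative regressors whose $k$th block sums, for every $k$, to the total energy of these $n_k$ photons. Let $\beta^0$ be one that best fits the noiseless signal, and let $\delta$ be the error of this fit. Then
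$$y=A\beta^0+w,\qquad w=\varepsilon+\delta,\qquad n_ke_{\min}\le\|\beta^0_k\|_1\le n_ke_{\max}. \tag{2}$$

### B. Additional Notations and Assumptions

As in [1], we disregard the end of the record and take all blocks to have the same Gram matrix $G=A_k^TA_k/N$. This is exact if blocks and arrivals are confined to $k\le N-1-\tau$. Some such convention is needed, since a photon arriving at the last sample leaves no trace. All columns of $A$ are thus non-negative unit vectors.

Let $\mu>0$ be the smallest entry of $G$, and let $\rho(i)$ be the largest inner product between columns of two blocks at distance $i$. For an integer $m\ge0$, put
$$R_m=2\sum_{i>m}\rho(i),\qquad \nu=2\sigma\sqrt{\tau+1}+\|\delta\|,$$
and define the set of far blocks
$$F=\{j:\ |j-k|>m\ \text{ for all }k\in P_0\}.$$

A block $x\in\mathbb R_+^p$ can be measured by its coefficient sum $\|x\|_1$ or by its *amplitude* $\|A_jx\|$. The amplitude is used in [2] to constrain the true regressor. The two measures satisfy
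$$\sqrt\kappa\,\|x\|_1\le\|A_jx\|\le\|x\|_1,\qquad \kappa=\min_{z\ge0,\ \|z\|_1=1}z^TGz. \tag{3}$$
Here $\kappa$ is the positive eigenvalue, or squared margin, of [6], [7], computed for one block. Since $G$ has unit diagonal and entries at least $\mu$, we have $\kappa\ge\max(\mu,1/p)$.

## III. LASSO-BASED ESTIMATOR OF THE ACTIVITY

For $r>0$, let $\hat\beta$ be any minimizer of
$$\tfrac12\|y-A\beta\|^2+r\|\beta\|_1\qquad\text{over }\beta\ge0 .$$
The partial derivatives at $\hat\beta$ are non-negative, and they vanish for the positive coefficients. By (2), this says that every column $a$ of $A$ satisfies
$$\langle a,A\hat\beta\rangle\ \ge\ \langle a,A\beta^0\rangle+\langle a,w\rangle-r, \tag{4}$$
with equality if $a$ is *active*, that is, if its coefficient in $\hat\beta$ is positive.

A threshold $\alpha$ gives two selection rules:
$$S_{\rm coef}=\{j:\|\hat\beta_j\|_1>\alpha\},\qquad S_{\rm amp}=\{j:\|A_j\hat\beta_j\|>\alpha\}.$$
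The first is the rule of [1]. By (3), $S_{\rm amp}\subseteq S_{\rm coef}$, with equality when $p=1$.

### A. Results on the Estimation of the Arrival Times

Randomness enters through two elementary tail bounds.

**Lemma 1:** Let $0<\eta<1$, and let $q$ be the least positive integer with $(\|\lambda\|_\infty\Delta t)^q/q!<\eta$. For every $\gamma\ge1$,
$$\mathbb P\big(\|\varepsilon\|>2\sigma\sqrt\gamma\big)\le e^{-N\gamma/2},\qquad \mathbb P\big(\max_kn_k>q\ \big|\ P_0\big)\le\tfrac12\eta|P_0|.$$

*Proof:* See Appendix A. ∎

The next result is deterministic. It says that little is fitted far from the arrivals, and that much is fitted near each of them.

**Proposition 1:** If $R_m\max_k\|\beta^0_k\|_1\le r$, then
$$\sum_{j\in F}\|A_j\hat\beta_j\|^2\le\|w\|^2. \tag{5}$$
With no condition on $r>0$, every $k\in P_0$ satisfies
$$\sum_{|j-k|\le m}\|A_j\hat\beta_j\|\ \ge\ \mu e_{\min}-\|w\|-r-R_m\max_j\|\hat\beta_j\|_1. \tag{6}$$

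*Proof:* See Appendix B. ∎

The main result follows at once.

**Proposition 2:** Let $\eta$ and $q$ be as in Lemma 1. Conditionally on $P_0$, with probability at least
$$1-\tfrac12\eta|P_0|-e^{-N(\tau+1)/2}, \tag{7}$$
the conclusions below hold for all $r$, $m$, $\alpha$ and $\hat\beta$ such that
$$q\,e_{\max}R_m<r,\qquad \nu<\alpha<\frac{\mu e_{\min}-\nu-r-R_m\max_j\|\hat\beta_j\|_1}{2m+1}. \tag{8}$$

(a) Every element of $P_0$ is within $m$ of an element of $S_{\rm amp}$, and hence of an element of $S_{\rm coef}$.

(b) Every element of $S_{\rm amp}$ is within $m$ of an element of $P_0$.

(c) The same holds for $S_{\rm coef}$ with fewer than $1/\kappa$ exceptions, and so with at most $p-1$. There is no exception if $\alpha\ge\nu/\sqrt\kappa$.

*Proof:* Apply Lemma 1 with $\gamma=\tau+1$. With probability at least (7), we have $\|w\|\le\nu$ and $\max_k\|\beta_k^0\|_1\le qe_{\max}$.

The sum in (6) then exceeds $(2m+1)\alpha$ and has at most $2m+1$ terms, which gives (a). The sum in (5) is at most $\nu^2<\alpha^2$, which gives (b). If $S_{\rm coef}\cap F$ has $d\ge1$ elements, then (3) and (5) give $d\kappa\alpha^2<\nu^2<\alpha^2$, which proves (c). ∎

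Conditions (8) are conditions (20) and (22) of [1, Proposition 3]. Its other three conditions and the minimality of $m$ are not needed. The probability stated there is $1-\eta|P_0|-Ne^{-N(\tau+1)/2}$, which is at most (7).

Part (a) uses only the upper bound on $\alpha$ and the Gaussian event, so the argument also proves [1, Proposition 2]. Parts (b) and (c) do not use that upper bound, and they replace [1, Proposition 1]. The event does not depend on $r$, $m$ or $\alpha$, so these may be chosen from the data.

*Remark:* Suppose that $\eta|P_0|\ge2e^{-N/2}$. Then both conclusions of [1] hold for $S_{\rm coef}$, with probability at least $1-\eta|P_0|$, as soon as $\|\delta\|$ is replaced by $\|\delta\|/\sqrt\kappa$ in the lower bound on $\alpha$. The noise term needs no change.

To see this, let $b$ be the non-negative unit vector that is constant on the $\tau$ samples of a block and zero elsewhere. Each column $a$ of that block has $\langle b,a\rangle\ge\tau^{-1/2}$, because the $\ell_1$ norm dominates the $\ell_2$ norm. Convex combinations of these columns therefore have norm at least $\tau^{-1/2}$, so $\kappa\ge1/\tau$. Now take $\gamma=1$ in Lemma 1. Part (a) still holds, and (3) and (5) give $\|\hat\beta_j\|_1\le2\sigma\sqrt\tau+\|\delta\|/\sqrt\kappa<\alpha$ for all $j\in F$. □

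### B. Overview of the Method for Intensity Estimation

Let $W$ be a Lipschitz kernel on $\mathbb R$ with integral $1$ and support in $[-\ell/2,\ell/2]$. For a bandwidth $0<h<T/\ell$, put $K_x(t)=h^{-1}W((t-x)/h)$.

Let $S$ be either $S_{\rm amp}$ or $S_{\rm coef}$. Choose a largest subset $\hat P\subseteq S$ whose elements are more than $2m$ apart, and put $\hat M=|\hat P|$. Following [1], define
$$\hat\lambda_{\rm NIL}=\sum_{j\in\hat P}K_{t_j},\qquad \hat\lambda_{\rm oracle}=\sum_{k\in P_0}K_{t_k}.$$
Let $D=|\hat P\cap F|$. Under Proposition 2, $D=0$ for the amplitude rule. For the coefficient rule $D\le p-1$, and $D=0$ if $\alpha\ge\nu/\sqrt\kappa$.

### C. Error Decomposition

Write $\|\cdot\|_I$ for the $L^2$ norm on $I=[h\ell/2,\,T-h\ell/2]$. Put $\Lambda=\int_0^T\lambda$ and
$$C_0=\frac{\|W\|_2}{\sqrt h},\qquad C_1=\frac{\|W'\|_\infty\sqrt{h\ell}}{h^2},\qquad V=C_0^2\Lambda+\|W\|_1^2\|\lambda\|_\infty^2(T-h\ell).$$

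**Proposition 3:** The oracle satisfies
$$\mathbb E\|\lambda-\hat\lambda_{\rm oracle}\|_I\le\sqrt V+\tfrac12\Lambda\Delta t\,\big(C_1+C_0\|\lambda\|_\infty\big). \tag{9}$$
On the event of Proposition 2, and under (8),
$$\|\hat\lambda_{\rm NIL}-\hat\lambda_{\rm oracle}\|_I\le C_0\big(|P_0|-\hat M+2D\big)+C_1m\Delta t\,\hat M. \tag{10}$$
If moreover $C_1m\Delta t\le C_0$, then $\hat M$ may be replaced in (10) by the largest size $M_m$ of a subset of $P_0$ whose elements are more than $4m$ apart.

*Proof:* See Appendix C. ∎

When $D=0$, this gives the bounds of Proposition 5 and Corollary 1 of [1], with $\sqrt{h\ell}$ in place of $\sqrt{2m\Delta t+h\ell}$.

Proposition 4 of [1] tacitly takes $\|W\|_1=1$, and has $V$ in place of $\sqrt V$. It follows from (9) when $W\ge0$ and $V\ge1$. In general the square root cannot be dropped. Stretching time by a factor $L$ multiplies $V$ by $L^{-1}$ and all other terms by $L^{-1/2}$. Without the root, letting $L\to\infty$ would show that the error vanishes as $\Delta t\to0$, whereas it is at least $e^{-\Lambda}\|\lambda\|_I$.

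## IV. APPLICATIONS

### A. Influence of a Dictionary–Signal Mismatch

The exceptions allowed in Proposition 2(c) can occur. It is enough for the dictionary to cut off the tail of the true pulse.

**Proposition 4:** There is an instance of (1) with $p=\tau=2$ and truncated gamma pulses that has the following property. With probability greater than $1/3$, all hypotheses of [1, Proposition 3] hold and $S_{\rm coef}$ contains a block more than $m$ away from $P_0$. The failure probability stated in [1] is below $0.11$ for this instance.

*Proof:* See Appendix D. ∎

### B. Discussion

The faulty step is the first inequality in [1, Appendix C]. It infers from $\|\hat\beta_j\|_1>\alpha$ that $\langle a,A\hat\beta\rangle>\alpha$ for an active column $a$ of block $j$. But distinct columns of a block have inner product less than $1$. In the noiseless version of our example, $\langle a,A\hat\beta\rangle=\kappa\|\hat\beta_j\|_1$. There the spurious coefficient sum tends to $\nu/\sqrt\kappa$ as $r\to0$, so the factor in Proposition 2(c) cannot be lowered in general.

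The proof becomes shorter because $\nu$ already bounds the norm of the whole perturbation. Lemmas 2 and 3 of [1], the windows and the union bound over them are then unnecessary, and the factor $N$ leaves the failure probability. One test column replaces the $\ell_1$ norms of block correlations. Summing (4) over all far blocks costs no more than using it for one block, and it yields the count in Proposition 2(c).

## V. CONCLUSION

In the model of [1], localization of the arrivals follows from the optimality conditions, non-negativity and the Cauchy–Schwarz inequality. The original parameter ranges are valid for amplitude thresholding. On the same event, thresholding the coefficient sums misses no arrival and selects at most $p-1$ spurious blocks.

## APPENDIX

### A. Proof of Lemma 1

A standard Gaussian variable $Z$ has $\mathbb E\,e^{Z^2/4}=\sqrt2$. Markov's inequality applied to $\exp(\sum_i\varepsilon_i^2/4\sigma^2)$ gives
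$$\mathbb P\big(\|\varepsilon\|^2>4\sigma^2\gamma\big)\le2^{N/2}e^{-N\gamma}\le e^{-N\gamma/2}.$$

For $i\ge1$ we have $(q+i)!\ge2\,q!\,i!$, so $\mathbb P(n_k=q+i)\le\frac\eta2\,\mathbb P(n_k=i)$. Summing over $i$ gives $\mathbb P(n_k>q\mid n_k\ge1)\le\eta/2$. The $n_k$ are independent, so the same bound holds given $P_0$. It remains to sum over $k\in P_0$.

### B. Proof of Proposition 1

For a column $a$ of $A_k$ and any $\beta\ge0$,
$$\langle a,A\beta\rangle\le\sum_{|j-k|\le m}\|A_j\beta_j\|+R_m\max_j\|\beta_j\|_1. \tag{11}$$
This uses Cauchy–Schwarz for the blocks with $|j-k|\le m$, and $\langle a,A_j\beta_j\rangle\le\rho(|j-k|)\|\beta_j\|_1$ for the others.

Let $a$ be an active column of a block in $F$. By (11), $\langle a,A\beta^0\rangle\le r$, so equality in (4) gives $\langle a,A\hat\beta\rangle\le\langle a,w\rangle$. The vector $f=\sum_{j\in F}A_j\hat\beta_j$ is a non-negative combination of such columns. As all inner products between columns are non-negative,
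$$\sum_{j\in F}\|A_j\hat\beta_j\|^2\le\|f\|^2\le\langle f,A\hat\beta\rangle\le\langle f,w\rangle\le\|f\|\,\|w\|.$$
Hence $\|f\|\le\|w\|$, and (5) follows.

Now let $a$ be any column of $A_k$ with $k\in P_0$. Then $\langle a,A\beta^0\rangle\ge\mu\|\beta^0_k\|_1\ge\mu e_{\min}$, so (4) gives $\langle a,A\hat\beta\rangle\ge\mu e_{\min}-\|w\|-r$. Applying (11) to $\hat\beta$ proves (6).

### C. Proof of Proposition 3

We have $\|K_x\|_I\le C_0$. Minkowski's integral inequality gives
$$\|K_x-K_{x'}\|_I\le|x-x'|\,\|K_0'\|_{L^2(\mathbb R)}\le C_1|x-x'|.$$
In a sum of kernels, inserting or deleting a point therefore costs at most $C_0$, and moving one costs at most $C_1$ per unit of time.

*Proof of (9).* Let $\hat\lambda_{\rm ideal}=\sum_nK_{T_n}$. By Campbell's formulas [8, Section 3.2], for bounded measurable $\varphi$ the sum $\sum_n\varphi(T_n)$ has mean $\int_0^T\varphi\lambda$ and variance $\int_0^T\varphi^2\lambda$. So the integrated variance of $\hat\lambda_{\rm ideal}$ is at most $C_0^2\Lambda$. Its bias at $t\in I$ is $\int W(s)(\lambda(t-hs)-\lambda(t))\,ds$, of modulus at most $\|W\|_1\|\lambda\|_\infty$. Hence $\mathbb E\|\lambda-\hat\lambda_{\rm ideal}\|_I\le\sqrt V$.

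To reach $\hat\lambda_{\rm oracle}$, move each of the $M$ arrivals by at most $\Delta t/2$, then delete at most $\sum_k\binom{n_k}2$ duplicates. The expectations of these two counts are $\Lambda$ and $\frac12\sum_k\Lambda_k^2\le\frac12\|\lambda\|_\infty\Delta t\,\Lambda$. This proves (9).

*Proof of (10).* Delete the $D$ points of $\hat P\cap F$. Move every other point of $\hat P$ by at most $m$ samples onto $P_0$. The images are distinct, since the points were more than $2m$ apart. Inserting the remaining $|P_0|-\hat M+D$ points of $P_0$ gives (10).

By Proposition 2(a), points of $P_0$ more than $4m$ apart have neighbors in $S$ more than $2m$ apart. Thus $\hat M\ge M_m$. When $C_1m\Delta t\le C_0$, the right side of (10) is non-increasing in $\hat M$, which proves the last claim.

### D. Proof of Proposition 4

Take $N=20$, $\Delta t=1$, $\tau=2$, $\eta=0.1$, $r=0.001$ and $\alpha=0.998$. Sample values are written in units of $\sqrt N$, so that norms are Euclidean. Let the two shapes be proportional to $t\,8^{-t}$ and $t\,(304/13)^{-t}$. Their sample vectors $u$, $v$ and the mean $g$ of these vectors are
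$$u=\frac{(148,37)}{37\sqrt{17}},\qquad v=\frac{(152,13)}{37\sqrt{17}},\qquad g=\frac{(150,25)}{37\sqrt{17}}.$$
Then $u\cdot g=v\cdot g=g\cdot g=\kappa=625/629$ and $\mu=621/629$. Also $\rho(1)>0.2$ and $R_1=0$.

*1) The noiseless signal.* Consider one photon at time $1$, with energy $E=800/37=e_{\min}=e_{\max}$. Let its pulse be the first shape, cut at $t=4$ instead of $t=2$. The samples of this pulse are proportional to $(128,32,6,1)$, so $y$ equals $(Eu,g)$ on samples $2,\dots,5$ and vanishes elsewhere. Hence $P_0=\{1\}$, $\beta^0_1=(E,0)$, and $\nu=\|\delta\|=\sqrt\kappa<0.997$.

*2) The hypotheses.* Besides (8), Proposition 3 of [1] requires $0<r<\mu e_{\min}-2(\tau+1)\nu$ and
$$R_m\max_j\|\hat\beta_j\|_1<\mu e_{\min}-2(m+1)\big(2\sigma\sqrt{\tau+1}-\|\delta\|\big)-r.$$
Since $\mu E>21$ and $R_1=0$, all these inequalities hold strictly for $m=1$, whatever $q$ is. The first inequality of (8) fails for $m=0$, so $m=1$ is the minimal choice prescribed in [1].

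*3) The minimizer.* Set
$$\hat\beta_1=(E-r,\,0),\qquad \hat\beta_3=(1-r/\kappa)\,(\tfrac12,\tfrac12),$$
and set all other blocks to zero. The residual is $r\,(u,\,g/\kappa)$ on samples $2,\dots,5$. Its inner product is $r$ with each of the three active columns, and $\mu r$ with the other column of block $1$. With any remaining column it is less than $r/2$, because each of $u$, $v$ and $g/\kappa$ has first entry below $1$ and second entry below $1/4$.

Thus the optimality conditions hold, and $\hat\beta$ is a minimizer by convexity. All minimizers have the same residual, by strict convexity of the squared norm. They can therefore use only these three columns, which are linearly independent, so $\hat\beta$ is unique. Block $3$ is at distance $2>m$ from $P_0$, and yet
$$\|\hat\beta_3\|_1=1-r/\kappa>\alpha .$$

*4) The random model.* For small $\xi>0$, let $\lambda=\xi^{-1}\mathbf 1_{[1,1+\xi]}$, let the energies be uniform on $[E,E+\xi]$, and let $\sigma=\xi$. With probability $e^{-1}>1/3$ there is exactly one photon. Given this event, $y$ and $\nu$ converge in probability to their values above as $\xi\to0$.

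The minimizers converge as well: they stay bounded, and each limit point minimizes the limiting problem. All the strict inequalities therefore persist with conditional probability tending to $1$. For small $\xi$, the hypotheses hold and block $3$ is selected with probability greater than $1/3$. Conditioning on $P_0=\{1\}$ only increases this probability. The failure probability stated in [1] is at most $0.1+20e^{-30}<0.11$.
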